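# Phase Transitions of Program Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clift, Murfet and Wallbridge relax Turing machine codes to probability distributions and describe synthesis as a series of phase transitions of the Bayesian posterior. We determine how long this series can be, and how late it can end, in their model with the uniform prior. For a suitable fixed alphabet, set of states and layout of the code, and running time $t$, we construct deterministic problems whose posterior jumps $2^{\Omega(t)}$ times between two exactly correct programs. We also construct problems with a jump after triply exponentially many samples. Both bounds are optimal, up to the constant multiplying $t$, among realisable deterministic problems over a fixed alphabet and state set whose inputs each have probability at least $e^{-2^t}$.

## 1. Introduction

A Bayesian who learns a deterministic function from a finite list of programs can only revise its opinion by refuting some of them. With a uniform prior, the number of substantial revisions is at most proportional to the length of a code. Two correct programs are never reordered.

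Clift, Murfet and Wallbridge (2021), henceforth CMW, replace the list by a space of distributions over codes. A program becomes a *phase*, whose weight depends on the loss around it. In their §6.2, learning passes through first-order transitions in which accurate programs displace simple ones. The argument uses the free energy formula of Watanabe (2009), which with its lower-order terms reads
$$F_i(n)\approx nL_i+\lambda_i\log n-(m_i-1)\log\log n+c_i. \tag{1}$$
Here $L_i$ is the loss of phase $i$, $\lambda_i$ its real log canonical threshold and $m_i$ the multiplicity. The same reasoning has since been applied to superposition (Chen et al., 2023) and reinforcement learning (Elliott et al., 2026).

As Chen et al. point out, (1) is asymptotic, while transitions happen at finite $n$. So how many transitions can a synthesis problem have, and when are they over?

For two correct programs $L_1=L_2=0$, and (1) lets their order change at most twice. We show that it can change exponentially often in the running time, with the size of the code held fixed. Later work on this relaxation studies the local geometry of a solution (Murfet and Troiani, 2025; Snikkers et al., 2026). We know of no earlier bounds of the present kind for it.

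Oscillation is known in other settings. Hart and Rinott (2022) exhibit expected posteriors with many modes in $n$, and Leike and Hutter (2014) study indefinitely oscillating beliefs. Kucherenko, Quas and Wolf (2020) design potentials with transitions at prescribed temperatures. Here the parameter space and prior are fixed, the labels are noiseless, and only the running time and the examples vary.

### 1.1 Contributions

- For each $r\ge2$ we give a fixed parameter space in which the posterior of a deterministic problem can visit $r$ correct programs in **any prescribed order** of length $2^{\Omega(t)}$ (Section 3).
- In the same space we give a problem with a transition after $\exp\exp(2^{\Omega(t)})$ samples (Section 4).
- For any fixed parameter space, and any realisable deterministic problem with input probabilities at least $e^{-2^t}$, we prove matching bounds. With high probability there are at most $2^{O(t)}$ transitions, and none after $\exp\exp(2^{O(t)})$ samples (Section 5).

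All results concern the posterior of a random sample on the whole parameter space. No entry of the code is frozen.

## 2. Preliminaries

**Smooth relaxation.** Fix an alphabet $\Sigma$, states $Q$, and the order in which the *tuples* $j=(\sigma_j,s_j)\in\Sigma\times Q$ appear on the description tape. The parameter space is
$$W=\prod_j\Delta\Sigma\times\Delta Q\times\Delta\{\mathsf L,\mathsf S,\mathsf R\},$$
with the maximum norm and dimension $d$. Its vertices are the classical codes. Write $(w_j^\Sigma,w_j^Q,w_j^{\rm dir})$ for the entry of $w$ at $j$.

We recall the staged pseudo-UTM of CMW (Appendix I). A configuration consists of cells $Y_u\in\Delta\Sigma$, indexed relative to the head, and a state $y\in\Delta Q$. Put
$$\alpha_j=Y_0(\sigma_j)y(s_j),\qquad \mu_j=\alpha_j\prod_{l>j}(1-\alpha_l),\qquad \pi=\prod_l(1-\alpha_l).$$
We say that $j$ is *selected* with probability $\mu_j$ and that the machine *idles* with probability $\pi$. The written symbol, next state and direction are
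$$A=\pi Y_0+\sum_j\mu_jw_j^\Sigma,\qquad y'=\pi y+\sum_j\mu_jw_j^Q,\qquad P=\pi\,\mathsf S+\sum_j\mu_jw_j^{\rm dir}.$$
After $Y_0$ is replaced by $A$, the new tape is $Y'_u=P(\mathsf L)Y_{u-1}+P(\mathsf S)Y_u+P(\mathsf R)Y_{u+1}$.

The machine starts in state init on the first letter of $x\in\Sigma^*$, which may contain blanks. The model $p(\cdot|x,w)$ is its state after $t$ steps. Since $1-\alpha_l=\sum_{j\ne l}\alpha_j$, the model is given by polynomials with non-negative integer coefficients. Their degrees and Lipschitz constants are $2^{O(t)}$.

We will use
$$\tfrac14(1-\max_j\alpha_j)\le\pi\le1-\max_j\alpha_j,\qquad \mu_j\ge\alpha_j^2,\qquad 1-\prod_{j\in J}(1-\alpha_j)\ge\tfrac12\sum_{j\in J}\alpha_j \tag{2}$$
for any set $J$ of tuples. These follow from $\sum_j\alpha_j=1$ and $4^{-a}\le1-a\le e^{-a}$, the left inequality holding on $[0,\frac12]$.

**The synthesis process.** A deterministic problem consists of an input distribution $q$ and labels $f(x)\in Q$. The error on $x$ is $\mathcal E_x(w)=1-p(f(x)|x,w)$. The solution set $W_0$ is the common zero set of the errors on the support of $q$, and the problem is *realisable* if $W_0\neq\emptyset$.

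Draw $x_1,x_2,\dots$ independently from $q$ and let $\varphi$ be the uniform prior. Put
$$Z_n(U)=\int_U\prod_{i\le n}(1-\mathcal E_{x_i})\,d\varphi,\qquad Z_n=Z_n(W).$$
The posterior is $\nu_n(U)=Z_n(U)/Z_n$.

**Transitions.** Let $\mathsf d(\nu,\nu')$ be the supremum of $|\int V\,d\nu-\int V\,d\nu'|$ over 1-Lipschitz observables $V:W\to[0,1]$.

**Definition 2.1.** The posterior has $N$ *transitions of size* $\delta$ if there are $n_0<\dots<n_N$ with $\mathsf d(\nu_{n_{j-1}},\nu_{n_j})\ge\delta$ for every $j$.

This also counts gradual drift, which strengthens our upper bounds. The transitions we construct are jumps between separated regions.

## 3. Programs as Recurring Phases

**Theorem 3.1.** *For every $r\ge2$ there are an alphabet of $3r+34$ symbols, a set of $r+12$ states, an order of the tuples, distinct classical codes $u_1,\dots,u_r$ and $c>0$ with the following property.*

*Let $t$ be large and let $i_1,\dots,i_N\in\{1,\dots,r\}$ be any sequence with $N\le2^{ct}$. There is a deterministic problem, uniform on a set of words of length $t$, with $W_0=\{u_1,\dots,u_r\}$, and there are $n_1<\dots<n_N$, such that with probability at least $1-2^{-t}$:*

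1. *for every $\ell$, the posterior $\nu_{n_\ell}$ gives mass at least $1-2^{-t}$ to the ball of radius $2^{-ct}$ about $u_{i_\ell}$;*
2. *for every $n\ge n_1$, the posterior $\nu_n$ gives mass at least $1-2^{-t}$ to the union of the $r$ balls.*

The proof occupies Appendices A–C. A constant number of test inputs confine the posterior near $r$ four-dimensional faces of $W$. On each face, two further inputs create an entropic force that pushes two noise rates $(\theta_1,\theta_2)$ upwards.

The idle steps of the UTM blur the tape, and this blur can evaluate a linear form in $\theta_1,\theta_2$ whose coefficients are spelled out by the input. We use it to build exponentially many walls that resist the force. As $n$ grows the posterior meets the walls in turn, and the $\ell$th wall is missing from face $i_\ell$.

**Remark 3.2.** The itinerary is visible in predictions. There is one unseen input on which the $u_i$ give different outputs. At $n_\ell$, the predictive distribution on this input concentrates on the output of $u_{i_\ell}$.

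## 4. The Last Transition

**Theorem 4.1.** *In the parameter space of Theorem 3.1 there are a coordinate $V$ and $c>0$ such that the following holds for large $t$. There are a realisable deterministic problem, uniform on a set of words of length $t$, and $n^*\ge\exp\exp(2^{ct})$ such that, with probability at least $1-2^{-t}$,*
$$\int V\,d\nu_{n^*}\ge1-2^{-t}\qquad\text{and}\qquad\lim_{n\to\infty}\int V\,d\nu_n=0.$$

The proof is in Appendix C. Two phases have weights with the same power of $n$. One carries an extra factor $\log n$, and the other a constant factor that is doubly exponential in $t$.

## 5. Upper Bounds

**Theorem 5.1.** *For every $\Sigma,Q$ there is $C$ such that the following holds for every order of the tuples and every $t\ge1$. Consider a realisable deterministic problem with $q(x)\ge e^{-2^t}$ on its support. With probability at least $1-2^{-t}$:*

1. *the posterior has at most $2^{Ct}$ transitions of size $2^{-t}$;*
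2. *$\mathsf d(\nu_n,\nu_{n'})<2^{-t}$ for all $n,n'\ge\exp\exp(2^{Ct})$.*

The problems of Sections 3 and 4 satisfy the hypothesis, so both constructions are optimal up to the constant multiplying $t$. The theorem is the case $B=2^{O(t)}$ of the following statement, proved in Appendix D.

**Proposition 5.2.** *Let $W$ be a product of simplices of total dimension $d$, with the uniform prior, and let $B\ge2$. Suppose that the errors $\mathcal E_x:W\to[0,1]$ have a common zero and are $B$-Lipschitz polynomials of degree at most $B$, with non-negative integer coefficients in the barycentric coordinates. Suppose also that $q(x)\ge e^{-B}$ on the support.*

*Then, for some $C=C(d)$, with probability at least $1-1/B$ there are at most $B^C$ transitions of size $1/B$, and none between sample sizes at least $\exp\exp(B^C)$.*

**Remark 5.3.** If $w$ is run as an ordinary probabilistic Turing machine, the degrees and Lipschitz constants are $O(t)$. For uniform problems on words of length at most $t$, Proposition 5.2 then allows only polynomially many transitions of size $1/t$. The exponential count is therefore a consequence of how the UTM propagates uncertainty.

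## 6. Discussion

The number of phase transitions in program synthesis cannot be bounded by the size of the code, the Kolmogorov complexity of the problem, or the number of solutions. All three are bounded in Theorem 3.1. For a fixed parameter space and the problems considered here, the worst case is governed by the running time.

Our examples use sample sizes far beyond experiment. This is unavoidable: by (7) and (8) below, only $O(t+\log n)$ transitions of constant size can occur by sample size $n$. Formula (1) remains valid in the limit, but no choice of its constants describes the whole series of transitions. We leave open the dependence of the exponents on $|\Sigma|$ and $|Q|$, and the case of non-deterministic problems.

## References

- Chen, Z., Lau, E., Mendel, J., Wei, S., and Murfet, D. Dynamical versus Bayesian phase transitions in a toy model of superposition. arXiv:2310.06301, 2023.
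- Clift, J., Murfet, D., and Wallbridge, J. Geometry of program synthesis. arXiv:2103.16080, 2021.
- Elliott, C., Urdshals, E., Quarel, D., Farrugia-Roberts, M., and Murfet, D. Stagewise reinforcement learning and the geometry of the regret landscape. arXiv:2601.07524, 2026.
- Goldman, A. J. and Tucker, A. W. Theory of linear programming. In *Linear Inequalities and Related Systems*. Princeton, 1956.
- Hart, S. and Rinott, Y. Posterior probabilities: nonmonotonicity, asymptotic rates, log-concavity, and Turán's inequality. arXiv:2209.11728, 2022.
- Kucherenko, T., Quas, A., and Wolf, C. Multiple phase transitions on compact symbolic systems. arXiv:2006.13988, 2020.
- Leike, J. and Hutter, M. Indefinitely oscillating martingales. arXiv:1408.3169, 2014.
- Lin, S. Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. arXiv:1003.5338, 2010.
- Murfet, D. and Troiani, W. Programs as singularities. arXiv:2504.08075, 2025.
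- Snikkers, B., Salazar, R., Murfet, D., and Troiani, W. Interpretability for Turing machines. arXiv:2609.04661, 2026.
- Varchenko, A. N. Newton polyhedra and estimation of oscillating integrals. *Functional Analysis and Its Applications* 10, 1976.
- Watanabe, S. *Algebraic Geometry and Statistical Learning Theory*. Cambridge, 2009.

## A. The Machine

In Appendices A–C, $t$ is large and implied constants depend only on $r$.

The states are
$$\text{init},\ \text{clean},\ \gamma_1,\dots,\gamma_r,\ f_1,\ f_2,\ \text{scan},\ \text{rest},\ \text{sq},\ \text{fail},\ \text{enter}_0,\ \text{enter}_1,\ \text{wait}_0,\ \text{wait}_1.$$
The symbols are $\mathtt R_s,\mathtt L_s$ for $s\in Q$, together with $\mathtt P,0,1,\#,\mathtt n_1,\dots,\mathtt n_4,\mathtt G,\mathtt H_0,\dots,\mathtt H_r$. The blank is $\square=\mathtt R_{\rm init}$.

For $1\le i\le r$ and $\theta\in[0,1]^4$ we define a code $w(i,\theta)$. The following tuples come first on the description tape, row by row, with $b$ ranging over $\{0,1\}$.

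| Tuple | Write, next state, direction |
|---|---|
| $(\#,\text{scan}),\ (\#,\text{rest})$ | $\#,\ \text{rest},\ \mathsf S$ |
| $(b,\text{scan})$ | $b,\ \text{scan},\ \mathsf L$ |
| $(b,\text{rest})$ | $\#,\ \text{scan},\ \mathsf S$ |
| $(b,\text{wait}_b)$ | $b,\ \text{wait}_b,\ \mathsf S$ |
| $(0,\text{enter}_b)$ | $0,\ \text{wait}_b,\ \mathsf L$ |
| $(1,\text{enter}_b),\ (1,\text{sq})$ | $0,\ \text{fail},\ \mathsf L$ |
| $(b,\text{fail})$ | $0,\ \text{fail},\ \mathsf L$ |
| $(0,\text{sq})$ | $0,\ \text{sq},\ \mathsf L$ |
| $(1-b,\text{wait}_b)$ | $1-b,\ \text{wait}_b,\ \mathsf L$ |

The other tuples follow in any order that puts those reading $\square$ last. To define their entries, fix a fixed-point-free permutation $\tau$ of $Q$ with $\tau f_2\ne f_1$.

- **Control.** Set $(\mathtt R_s,s')\mapsto(\mathtt R_{s'},s,\mathsf R)$ and $(\mathtt P,s)\mapsto(\mathtt P,\tau s,\mathsf R)$. Set $(\mathtt L_s,s')\mapsto(\mathtt L_s,s,\mathsf L)$, except that the next state is $\tau s$ when $s'=f_1$.
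- **Signatures.** The *signature* of a symbol is its pair of next states from $f_1$ and $f_2$. The control symbols have distinct signatures, none equal to $(f_1,f_2)$. In $f_1$ and $f_2$, the remaining $r+9$ symbols are rewritten and the head moves right. Choose their next states so that all signatures are distinct, none is $(f_1,f_2)$, and that of $\mathtt H_0$ avoids clean.
- **Noise.** Set $(\mathtt n_a,\text{init})\mapsto((1-\theta_a)\cdot0+\theta_a\cdot1,\text{init},\mathsf R)$ and $(\mathtt n_a,\text{clean})\mapsto(0,\text{clean},\mathsf R)$. For $\sigma\in\{0,1,\#\}$ set $(\sigma,\text{clean})\mapsto(\sigma,\text{clean},\mathsf R)$.
- **Gate.** Set $(\mathtt G,\text{init})\mapsto(\mathtt G,\gamma_i,\mathsf R)$. For $1\le j\le r$, the tuples $(\mathtt H_0,\gamma_j)$ and $(\mathtt H_j,\gamma_j)$ rewrite their symbol, enter clean and move right.
- **Default.** Every other $(\sigma,s)$ has entry $(\sigma,\text{init},\mathsf R)$.

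Let $\mathcal F_i$ be the face $\{w(i,\theta):\theta\in[0,1]^4\}$, let $\mathcal F=\bigcup_i\mathcal F_i$, and put $u_i=w(i,0)$.

Write $[z]=\square^{t-|z|}z$. A *test* is a word $[z]$ with $|z|\le5$ on which all codes in $\mathcal F$ give the same output with certainty. That output is its label.

**Lemma A.1.** *For every $w\in W$, $\operatorname{dist}(w,\mathcal F)\le2^{O(t)}\max_{x\text{ a test}}\mathcal E_x(w)$.*

*Proof.* Let $\xi$ be the maximum, and write $\approx$ for equality up to $2^{O(t)}\xi$. We may assume $\xi\le2^{-Ct}$ with $C$ large. Every word used below is a test, by inspection of the entries. We begin with two observations.

**(D)** If a step starts with $y(s)\le\frac12$ and ends in state $\approx s$, then $Y_0$ and $y$ were $\approx$ point masses. Indeed $1-y'(s)\ge\pi/2$, so (2) applies.

**(T)** Suppose that for every $s'\in Q$, a step from state $\approx y$ and head cell $\approx\rho A^{s'}+Y^-$ ends in state $\approx s'$. Here the $A^{s'}$ are distributions, and $y$, $\rho\in[0,1]$ and $Y^-$ do not depend on $s'$. Then $\rho\approx1$ and $y\approx$ a point mass. To see this, apply (D) to two states with $y(s')\le\frac13$. The two head cells are $\approx$ point masses, which differ because the outputs differ. But their total variation distance is at most $\rho$, up to $\approx$.

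*Right moves and next states.* Let $z=\mathtt R_s\sigma$, where $(\sigma,s)$ moves right on $\mathcal F$. This includes $z=\square\mathtt R_s$. The last letter of $[z\mathtt R_{s'}]$ can first reach the head after $t-1$ steps. Its coefficient there is the product $\rho$ of the probabilities of moving right.

By (T), each of those moves is $\approx\mathsf R$, so $\pi\approx0$ in each, and the state after them is $\approx$ a point mass $\phi(z)$. These facts do not depend on the last letter.

The tests $[\mathtt R_s\mathtt P]$ show that $s\mapsto\phi(\square\mathtt R_s)$ is injective, hence onto. The tests $[\mathtt R_s\mathtt R_{s'}]$ then show that every tuple reading $\mathtt R_{s'}$ has next state $\approx s'$. Thus step $t-1$ of $[\mathtt R_s\sigma\mathtt R_{s'}]$ uses the tuple $(\sigma,s)$, and its direction is $\approx\mathsf R$.

The tests $[\mathtt R_s\sigma]$ now fix every next state except that of $(\mathtt G,\text{init})$. That one is $\approx\phi(\square\mathtt G)$, and the test $[\mathtt G\mathtt H_0]$ forces it to be some $\gamma_i$.

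*Left moves.* If $(\sigma,s)$ moves left on $\mathcal F$, use $[\mathtt R_{s'}\mathtt R_s\sigma\square]$, whose label is $s'$. When $\sigma$ is read, only cells to the left of the head depend on $s'$, up to $\approx$. So (T) applies with $\rho=w^{\rm dir}_{(\sigma,s)}(\mathsf L)$.

*Symbols written by moving tuples.* For a right-moving tuple with a classical write, use $[\mathtt R_s\sigma\mathtt L_*\square]$. Choose the subscript so that the last step reads the written cell in state $f_1$, and then so that it does so in $f_2$. In at least one case the state changes, so by (D) the written symbol is $\approx$ a point mass. Its signature identifies it. For left-moving tuples, the words $[\mathtt R_{f_j}\mathtt R_s\sigma\square\square]$ now serve the same purpose.

For $(\mathtt n_a,\text{init})$, use $[\mathtt n_a\mathtt L_{\text{wait}_b}\square]$ with $b=0,1$. Let $\sigma$ be the non-bit symbol written with the largest probability $p$. The bit tuples precede the others, so the last step selects $\sigma$ with probability at least $p/4$, up to $\approx$. No non-bit symbol preserves both $\text{wait}_0$ and $\text{wait}_1$. Hence $p\approx0$.

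*Stationary tuples.* Suppose $(\sigma,s)\mapsto(\sigma',s',\mathsf S)$ on $\mathcal F$, and use $[\mathtt R_s\sigma\square]$ and $[\mathtt R_s\sigma\square\square]$. When $\sigma$ is read, both neighbours are $\approx\square$. Neither label is init, whereas by (2) any step enters init with probability at least $Y_0(\square)/2$, up to $\approx$. So the probability of moving is $\approx0$ both when $\sigma$ is read and in the following step.

The tuple $(\sigma',s')$ is the first with state $s'$. In that following step, the other tuples with state $s'$ are therefore selected with at least half the probability of a wrong write. Each of them either moves or has a different next state from $(\sigma',s')$. The two tests exclude both outcomes, so the write is $\approx\sigma'$. ∎

Let $v\in\mathbb R_{\ge0}^{d_0}$, with $d_0=d-4$, list the coordinates that vanish identically on $\mathcal F_i$. Let $|v|$ be their sum and put $U_i=\{|v|\le\frac14\}$. These sets are disjoint. Extend $\theta_a$ to $U_i$ as the probability that $(\mathtt n_a,\text{init})$ writes $1$, given that it writes a bit. Then $(v,\theta)$ are product coordinates on $U_i$, in which the prior density lies between positive constants.

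**Lemma A.2.** *Let $q$ be uniform on the tests and a further set $\mathcal X$ of labelled words of length $t$. Put $E_i(\theta)=\max_{x\in\mathcal X}\mathcal E_x(w(i,\theta))$. For some $C$, with probability at least $1-2^{-t}$, the following holds for all $n\ge2^{Ct}$.*

*The likelihood is at most $\exp(-2^{-Ct}n)$ outside $\bigcup_iU_i$, and at most $\exp(-2^{-Ct}n(|v|+E_i(\theta)))$ on $U_i$. Moreover*
$$2^{-O(t)}\operatorname{vol}\{E_i\le\tfrac1{4n}\}\ \le\ n^{d_0}Z_n(U_i)\ \le\ 2^{O(t)}\int e^{-2^{-Ct}nE_i(\theta)}d\theta. \tag{3}$$

*Proof.* By Hoeffding's inequality and a union bound, with the stated probability every input occurs at least $2^{-O(t)}n$ times, for all such $n$. Lemma A.1 and the Lipschitz bound give $\max_x\mathcal E_x\ge2^{-O(t)}(|v|+E_i)$ on $U_i$, and $\max_x\mathcal E_x\ge2^{-O(t)}$ elsewhere. This proves the pointwise bounds. Integrating over $v$ gives the upper bound in (3).

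Conversely, suppose $E_i\le1/(4n)$ and $|v|\le2^{-C't}/n$ with $C'$ large. Then every error is at most $1/(2n)$, so the likelihood is at least $\frac12$. ∎

## B. Three Families of Inputs

Let $z$ be an infinite word over $\{0,1,\#,\mathtt n_1,\dots,\mathtt n_4\}$. Define the *probe*
$$\langle s,z,h\rangle=[z_h\cdots z_1\,\mathtt L_s\,\square^h].$$
On $\mathcal F$ the machine first passes to the right, replacing each $\mathtt n_a$ by a noisy bit. It then runs for $h$ steps from state $s$, with cell $z_1$ under the head and $z_2,z_3,\dots$ to its left. The label is the output at $\theta=0$.

To *exempt face $i$* from a probe, insert $\mathtt G\mathtt H_i$ before $z_h$. On $\mathcal F_i$ the first pass is then made in state clean, so the error vanishes. On the other faces the error is unchanged.

Throughout this appendix, errors are evaluated at $w(i,\theta)$.

**Lemma B.1.** *The probe $\operatorname{square}(a,h)=\langle\mathrm{sq},\mathtt n_a00\cdots,h\rangle$ satisfies*
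$$(\theta_a/2)^{2^h}\le\mathcal E\le(3\theta_a)^{2^h}.$$

*Proof.* Let $x$ be the mass of $1$ under the head, $y$ the mass of fail, and $\varepsilon=1-(1-x)(1-y)$. Initially $\varepsilon=\theta_a$. The tuple $(0,\text{sq})$ is the last active one, so the others are selected with total probability in $[\varepsilon^2/2,\varepsilon^2]$. Also $\pi\le\varepsilon$. Hence $x'=\pi^2x\le\varepsilon^2$ and $\varepsilon^2/2\le y'\le2\varepsilon^2$. Now iterate $\varepsilon^2/2\le y'\le\varepsilon'\le3\varepsilon^2$. ∎

Let $D_h$ be the Fibonacci numbers, with $D_0=0$ and $D_1=1$. Given integers $p_1,p_2\ge0$, not both zero, run through their base-4 digits $(a,a')$ together, most significant first. Concatenate the blocks $1\,0\,\mathtt n_1^a\mathtt n_2^{a'}$ to obtain a word $z$ of length $l=O(\log(1+p_1+p_2))$. Set
$$\operatorname{line}(p_1,p_2,h)=\langle\text{scan},z\#\#\cdots,l+h\rangle.$$

**Lemma B.2.** *Let $h\ge4$ and $\beta=p_1\theta_1+p_2\theta_2$. If $l\beta$ is below a small constant, this probe satisfies*
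$$\mathcal E^{1/D_h}=\kappa_h\beta\,(1+O(l\beta)),$$
*where $\kappa_h\in[1,4]$ depends only on $h$.*

*Proof.* Let $c_j$ be the $j$th cell after the first pass, $\bar c_j$ its value at $\theta=0$, and $\eta_j$ its mass off $\bar c_j$. Let $\chi_j$ indicate that $\bar c_{j+1}\ne\bar c_j$. Define $b_1=0$ and $b_{j+1}=\eta_{j+1}+(1+\chi_j)b_j$. Each block multiplies this quantity by four and adds $a\theta_1+a'\theta_2$, so $b_l=\beta$.

During the first $l$ steps the state is scan, and the head moves left unless it idles. Let $\pi_j$ and $A_j$ be the idle probability and written symbol in step $j$, and put $\beta_j=\pi_1+\dots+\pi_j$. After step $j$ the head cell is exactly
$$\pi_jA_j+(1-\pi_j)\,\mathbb E[c_{j+1-I}],$$
where $I$ is a sum of independent Bernoulli variables with means $\pi_1,\dots,\pi_{j-1}$.

Suppose inductively that $\beta_j\le2b_j$ and that the head cell in step $j$ has mass $O(b_j)$ off $\bar c_j$. Then so does $A_j$. The displayed formula shows that the next head cell has mass
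$$m=\eta_{j+1}+\chi_j\beta_j+O(b_{j+1}^2)$$
off $\bar c_{j+1}$. For $j<l$ we have $\pi_{j+1}=m(1-m)$, and so
$$\beta_{j+1}=\eta_{j+1}+(1+\chi_j)\beta_j+O(b_{j+1}^2).$$
This gives $\beta_j=b_j(1+O(j\beta))$ and closes the induction.

Let $x_j$ be the mass of bits under the head, and $y_j$ the mass of scan, after $l+j$ steps. We have shown that $x_0=\beta(1+O(l\beta))$. Every cell to the left has mass $O(\beta)$ on bits, and this persists because the head never moves right.

Write $\simeq$ for equality up to a factor $1+O(\beta)$. The next step gives $(x_1,y_1)\simeq(x_0,2x_0)$. From then on $\pi\simeq x+y$. The bit tuples of rest and of scan are selected with probabilities $\simeq x$ and $\simeq xy$ respectively. Hence
$$x'\simeq x(x+2y),\qquad y'\simeq x+y^2.$$
It follows that $(x_2,y_2)\simeq(5x_0^2,x_0)$ and $(x_3,y_3)\simeq(10x_0^3,6x_0^2)$.

For $j\ge3$, both $x_j/y_j$ and $y_j^2/x_j$ are $O(\beta)$ uniformly in $j$. Indeed, inductively $y_j$ decreases, $x_{j+1}/y_{j+1}\le3y_j$, and $y_{j+1}^2/x_{j+1}\le x_j/y_j$. Therefore $y_{j+1}\simeq x_j$ and $2y_{j+2}\simeq(2y_{j+1})(2y_j)$. Solving this recurrence in logarithms gives
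$$2y_h=12^{D_{h-4}}\,20^{D_{h-3}}\,x_0^{D_h}\,e^{O(\beta D_h)}.$$
The label is rest, so $\mathcal E=y_h$. Finally $D_h=2D_{h-4}+3D_{h-3}$ gives $\kappa_h\in[1,4]$. ∎

For $a\in\{1,2\}$ and a bit $b$, put $\bar b=1-b$ and
$$\operatorname{weight}(a,b,h)=\langle\text{enter}_b,\ \mathtt n_{a+2}\mathtt n_a\bar b\bar b\cdots,\ h+1\rangle.$$
Let $z_1=1-\theta_a$ if $b=0$, and $z_1=\theta_a$ if $b=1$. Set $z_{j+1}=z_j^3(2-z_j)$, so that $z_j^3\le z_{j+1}\le z_j^2$.

**Lemma B.3.** *This probe satisfies $\mathcal E\ge\theta_{a+2}(z_1/6)^{4^h}$. Moreover $\mathcal E$ is within a factor $2^{h+1}$ of $\theta_{a+2}\prod_{j=1}^h\varepsilon_j$, for numbers satisfying*
$$|\varepsilon_j-z_j|\le2^{O(h)}\theta_{a+2},\qquad\varepsilon_1\ge\tfrac34z_1.$$

*Proof.* After $j$ steps, let $y_j$ be the mass of fail and $\bar y_j$ the total mass off $\text{wait}_b$. Let $1-\varepsilon_j$ be the value of $\alpha$ at $(\bar b,\text{wait}_b)$, the last active tuple. The first step idles with probability $\theta_{a+2}(1-\theta_{a+2})\le\frac14$. It gives $y_1=\theta_{a+2}$, $\bar y_1\le2y_1$ and $\varepsilon_1\ge\frac34z_1$.

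In later steps the mass of $\text{enter}_b$ is multiplied by $\pi$, while $y'\ge\pi y$. So $\bar y\le2y$ throughout. The order of the tuples and (2) give
$$y'\ge\varepsilon y/2,\qquad\bar y'\le2\varepsilon\bar y.$$
Since $\mathcal E=\bar y_{h+1}$, the product estimate follows.

When $\theta_{a+2}=0$, a head cell with mass $z$ on $b$ gives $P(\mathsf S)=z$ and $A(b)=z^2(2-z)$. In that case $\varepsilon_j=z_j$. The bound on $|\varepsilon_j-z_j|$ follows because each step is Lipschitz.

Finally, $\varepsilon=\alpha+\bar y$, where $\alpha$ belongs to $(b,\text{wait}_b)$. That tuple is selected with probability at least $\alpha^2$, so the next head cell has mass at least $\alpha^4$ on $b$. Hence
$$\varepsilon'\ge\max(\alpha^4,\varepsilon\bar y/4)\ge(\varepsilon/2)^4.$$
Thus $\varepsilon_j/4\ge(z_1/6)^{4^{j-1}}$. Substitute this into $\mathcal E\ge\theta_{a+2}\prod_j(\varepsilon_j/2)$. ∎

For $b=0$, write $\Lambda_h(\theta_a)=-\sum_{j=1}^h\log z_j$.

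**Lemma B.4.** *If $1\le m\le h$, then $2^{h-1}\le\Lambda_h'\le O(2^m3^{h-m})$ on $[0,2^{-m}]$.*

*Proof.* Put $v_j=-\log z_j$. Then $v_{j+1}=g(v_j)$, where $g(v)=3v-\log(2-e^{-v})$ satisfies $2\le g'(v)\le\min(3,2+2v)$. Also $1\le dv_1/d\theta_a\le2$. This gives the lower bound.

Integrating the bound on $g'$ gives $1+v_{j+1}\le(1+v_j)^2$. So for $j\le m$,
$$dv_j/dv_1\le2^{j-1}(1+v_1)^{2^{j-1}}\le e\,2^{j-1}.$$
Each later step multiplies the derivative by at most three. ∎

## C. Lower Bounds: Proofs

We work on the event of Lemma A.2. We also use $Z_n\ge(2^{O(t)}n)^{-d}$, which is (8) below. Together these show that the set
$$\{w:\operatorname{dist}(w,\mathcal F)>n^{-1/2}\} \tag{4}$$
has posterior mass at most $1/n$ for all $n\ge2^{C't}$, where $C'$ is a large constant.

### C.1 Proof of Theorem 3.1

Let $k=\lceil ct\rceil$, and pad the sequence so that $N=2^k$. Put
$$m=120k,\quad h_1=134k,\quad h_2=128k,\quad h=600k,\quad D=D_h,\quad D'=D_{h+1}.$$
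Then $D\ge N^{300}$ and $\delta:=1-D/D'\in[\frac13,\frac25]$. Choose $h_0$ with $2D\le2^{h_0}<4D$, and let $\Gamma=\lceil C_0N^22^{\delta m}\rceil$ for a large constant $C_0$. The set $\mathcal X$ consists of:

- $\operatorname{square}(a,h_0)$ and $\operatorname{weight}(a,0,h_a)$, for $a=1,2$;
- the *walls* $\operatorname{line}(2\ell,4N^2-\ell^2,h)$ for $1\le\ell\le N$, where wall $\ell$ exempts face $i_\ell$;
- the *clock* $\operatorname{line}(\Gamma,0,h+1)$.

Before padding these words have length $O(k)$, so they fit if $c$ is small. With $c$ fixed, $2^{O(t)}=N^{O(1)}$. By Lemmas B.1 and B.3, $E_i(\theta)=0$ exactly when $\theta=0$. Lemma A.1 then gives $W_0=\{u_1,\dots,u_r\}$.

**Sample sizes.** Put $Y_\ell=1/(4N^2+\ell^2)$ and $X_\ell=\ell Y_\ell$. Then
$$2jX_\ell+(4N^2-j^2)Y_\ell=1-(j-\ell)^2Y_\ell. \tag{5}$$
Define $\rho(n)=n^{-1/D}/\kappa_h$ and $\rho'(n)=n^{-1/D'}/\kappa_{h+1}$, so that $\rho'=\Theta(\rho^{1-\delta})$. Let $n_\ell$ be the integer nearest to the solution of
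$$\rho'(n)=\Gamma X_\ell\,\rho(n).$$
Rounding introduces a relative error $O(1/n)$, which is absorbed below.

Since $X_{\ell+1}/X_\ell\ge1+\Omega(1/N)$, the $n_\ell$ increase strictly. Also $\rho(n_\ell)=\Theta((\Gamma X_\ell)^{-1/\delta})$. For $C_0$ large, it follows that
$$\Omega(2^{-m}N^{-3})\le\rho(n_\ell)\le2^{-m}/4,\qquad n_\ell\ge2^{mD},\qquad\log n_\ell=N^{O(1)}.$$

**Localisation.** If $\theta_1$ or $\theta_2$ is at least $1/(2N)$, then $E_i\ge(4N)^{-4D}$. Otherwise, if $\theta_3$ or $\theta_4$ is at least $1/(2N)$, then $E_i\ge12^{-4^{h_1}}/(2N)$. Both bounds exceed $n_1^{-1/4}$.

Thus for $n\ge n_1$ the likelihood is at most $e^{-\sqrt n}$ outside the balls of radius $1/N$ about the $u_i$. That region has posterior mass at most $2^{-t-1}$, which proves assertion 2.

**The entropic force.** Fix $\ell$ and write $n=n_\ell$, $\rho=\rho(n)$, $\rho'=\rho'(n)$ and $\zeta=N^{-25}$. When $\theta_a\le\frac12$, the numbers $z_j$ of Lemma B.3 are at least $2^{-3^{h_1}}$. If also $\theta_{a+2}\le n^{-1/2}$, then $\varepsilon_j/z_j\in[\frac12,2]$. The weight probe therefore satisfies
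$$N^{-O(1)}\le\frac{\mathcal E}{\theta_{a+2}\,e^{-\Lambda_{h_a}(\theta_a)}}\le N^{O(1)}. \tag{6}$$

Put $J=\Lambda_{h_1}(\theta_1)+\Lambda_{h_2}(\theta_2)$, and let $J^*\ge0$ be its value at $\rho(X_\ell,Y_\ell)$. On $[0,2^{-m}]^2$, Lemma B.4 gives
$$2^{m-1}N^8\le\partial_2J\le\partial_1J\le2^mN^{23},$$
because $3^8<2^{14}$ and $3^{14}<2^{23}$. In particular, a displacement of size $O(\zeta\rho)$ changes $J$ by $o(1)$.

**The face $i_\ell$.** Consider the box
$$1-2\zeta\le\frac{\theta_1}{\rho X_\ell}\le1-\zeta,\qquad1+\frac1{16N^2}\le\frac{\theta_2}{\rho Y_\ell}\le1+\frac1{8N^2}.$$
It has area $N^{-O(1)}$. On it,
$$J-J^*\ge2^{m-1}N^8\,\frac{\rho Y_\ell}{16N^2}-o(1)=\Omega(N).$$

Wall $\ell$ has no error on this face. By (5), every other wall has $\beta\le(1-Y_\ell/2)\rho$ on the box. The clock has $\beta\le(1-\zeta+O(1/n))\rho'$. Since $k\rho'=o(\zeta)$, Lemma B.2 bounds all these errors by $(1-\zeta/2)^D/n\le1/(4n)$. The square probes have errors at most $\rho^{2D}\le n^{-2}$.

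By (6), the weight probes have errors at most $1/(4n)$ whenever $\theta_{a+2}\le N^{-C_1}e^{\Lambda_{h_a}(\theta_a)}/n$, for a large constant $C_1$. This range lies below $n^{-1/2}$, as (6) requires, because $\Lambda_{h_a}\le3^{h_1}$. So (3) gives
$$n^{d_0+2}Z_n(U_{i_\ell})\ge N^{-O(1)}e^{J^*+\Omega(N)}.$$

**The other faces.** Let $i\ne i_\ell$. Points with $E_i>2^{Ct}(\log n)^2/n$ contribute at most $n^{-2}$ to the integral in (3). At the remaining points $E_i\le N^{O(1)}/n$, and we use the probes in turn.

1. The square probes give $\theta_1,\theta_2=O(2^{-m/4})=O(N^{-30})$.
2. Hence Lemma B.2 applies to wall $\ell$ with relative error $O(kN^{-28})=o(\zeta)$. It gives $2\ell\theta_1+(4N^2-\ell^2)\theta_2\le(1+\zeta)\rho$.
3. Hence $\theta_1,\theta_2\le\rho$ and $\Gamma\theta_1=O(N^{-70})$. So the lemma applies to the clock, and gives $\theta_1\le(1+\zeta)\rho X_\ell$.

The wall has slope at most one in absolute value, and $\partial_1J\ge\partial_2J\ge0$. On the region cut out by steps 2 and 3, $J$ is therefore largest at the corner $(1+\zeta)\rho(X_\ell,Y_\ell)$. Thus $J\le J^*+1$.

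The first bound of Lemma B.3 gives $\theta_3,\theta_4\le n^{-1/2}$. Then (6) gives $\theta_{a+2}\le N^{O(1)}e^{\Lambda_{h_a}(\theta_a)}/n$. Consequently
$$n^{d_0+2}Z_n(U_i)\le N^{O(1)}e^{J^*}.$$
These faces together have posterior mass at most $N^{O(1)}e^{-\Omega(N)}\le2^{-t-1}$. With localisation, this proves assertion 1. ∎

For Remark 3.2, take the input $[\mathtt G]$. Its output on $\mathcal F_i$ is $\gamma_i$, so the claim follows from (4) and the Lipschitz bound.

### C.2 Proof of Theorem 4.1

Let $h=\lfloor t/3\rfloor$. Take $\operatorname{weight}(1,0,h)$ and $\operatorname{weight}(1,1,h)$, both exempting face 2, and $\operatorname{weight}(1,1,1)$, exempting face 1. Every $u_i$ is a solution. Put $I_i(n)=n^{d_0+1}Z_n(U_i)$. Lemma B.3 and (3) give four estimates.

- If $i\ne2$, then $E_i\ge12^{-4^h}\theta_3$, since one of $\theta_1,1-\theta_1$ is at least $\frac12$. So $I_i(n)$ is bounded as $n\to\infty$.
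- If $i\ne1$, then $E_i=\Omega(\theta_1\theta_3)$. So $I_i(n)\le2^{O(t)}\log n$.
- We have $E_2=O(\theta_3(\theta_1+\theta_3))$. So $I_2(n)\ge2^{-O(t)}\log n$.
- If $n\ge\exp(4^h)$, $\theta_1\in[\frac13,\frac23]$ and $\theta_3\le n^{-1/2}$, then $\varepsilon_j\le2z_j\le2(2/3)^{2^{j-1}}$ for both long probes. Hence $E_1\le2^{O(t)}(2/3)^{2^h}\theta_3$, and $I_1(n)\ge2^{-O(t)}(3/2)^{2^h}$.

Take $n^*=\lceil\exp(1.4^{2^h})\rceil$. At $n^*$, the ratio of $\sum_{i\ne1}I_i$ to $I_1$ is at most $2^{O(t)}(14/15)^{2^h}$. As $n\to\infty$, on the other hand, $\nu_n(U_2)\to1$.

Let $V$ be the probability that $(\mathtt G,\text{init})$ enters $\gamma_1$. It equals one on $\mathcal F_1$ and zero on $\mathcal F_2$, so (4) completes the proof. ∎

## D. Upper Bounds: Proofs

In this appendix constants depend only on $d$. The letter $R$ denotes a quantity of the form $B^{O(1)}$, which may change from line to line. Write $|a|=\sum_ia_i$.

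The leading term in the next lemma is the classical Newton polyhedron asymptotic (Varchenko, 1976; see also Lin, 2010). We need monotonicity and a uniform rate, so we give a proof.

**Lemma D.1.** *Let $k\le d$, let $\mathcal A\subseteq\{0,\dots,\lfloor B\rfloor\}^k\setminus\{0\}$ be nonempty, and let $|\log c_m|\le B$ for $m\in\mathcal A$. Put*
$$z(n)=\int_{a\ge0}\exp\Big(-|a|-n\sum_{m\in\mathcal A}c_me^{-\langle m,a\rangle}\Big)da.$$
*Let $\lambda$ be the minimum of $|a|$ subject to $a\ge0$ and $\langle m,a\rangle\ge1$ for all $m\in\mathcal A$. Let $\Phi$ be the set of minimisers and $\iota=\dim\Phi$.*

*Then $n^\lambda z(n)$ is nondecreasing and at least $e^{-R}$ for $n\ge1$. Moreover there is $\kappa$ with $|\log\kappa|\le R$ such that, for $s=\log n\ge1$,*
$$|n^\lambda z(n)\,s^{-\iota}-\kappa|\le e^R/s.$$

*Proof.* Translating by $sp$, for some $p\in\Phi$, gives
$$n^\lambda z(n)=\int_{a\ge-sp}\exp\Big(-|a|-\sum_mc_me^{-s(\langle m,p\rangle-1)}e^{-\langle m,a\rangle}\Big)da.$$
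Both the domain and the integrand increase with $s$. The region where every $a_i\ge B+\log\#\mathcal A$ shows that $z(1)\ge e^{-R}$.

Write the constraints as $\ell_j(a)\ge b_j$, with $b_j\in\{0,1\}$, and let $T$ index those that are tight on all of $\Phi$. Strict complementarity (Goldman and Tucker, 1956) gives multipliers $y_j\ge0$, positive exactly on $T$, with
$$|a|=\sum_jy_j\ell_j(a),\qquad\lambda=\sum_jy_jb_j.$$
The dual feasible set is a polytope on which every $y_j\le1$. For each $j\in T$ choose an optimal dual vertex with $y_j>0$, and average these. By Cramer's rule we may then assume $y_j\ge1/R$ on $T$.

Put $g_j(v)=\exp(-c_me^{-v})$ for the constraint belonging to $m$, and $g_j(v)=1_{v\ge0}$ for a coordinate constraint. Write $a=sp+u$, where $p\in\operatorname{aff}\Phi$ and $u$ lies in the normal space, which is spanned by the $\ell_j$ with $j\in T$. Then
$$n^\lambda z(n)=s^\iota\int G(u)\,V_s(u)\,du,$$
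where
$$G(u)=\prod_{j\in T}e^{-y_j\ell_j(u)}g_j(\ell_j(u)),\qquad V_s(u)=\int_{\operatorname{aff}\Phi}\prod_{j\notin T}g_j\big(s(\ell_j(p)-b_j)+\ell_j(u)\big)\,dp.$$
In dimension zero, volume means counting measure.

Each factor of $G$ is at most $e^{R-y_j|\ell_j(u)|}$, so $G(u)\le e^{R-\|u\|/R}$. Integrating over a unit ball about the projection of $B^{C}(1,\dots,1)$, with $C$ large, gives $\int G\ge e^{-R}$. Cramer's rule also gives $1/R\le\operatorname{vol}\Phi\le R$.

Each $g_j$ is the distribution function of a random variable $X_j$, which is either zero or a Gumbel variable shifted by $\log c_m$. Taking these independent, we have $V_s(u)=\mathbb E\operatorname{vol}\Phi_\delta$, where
$$\Phi_\delta=\{p\in\operatorname{aff}\Phi:\ell_j(p)-b_j\ge\delta_j\text{ for }j\notin T\},\qquad\delta_j=\frac{X_j-\ell_j(u)}s.$$

On $\Phi_\delta$ we have $|p|=\lambda\le d$ and $p_i\ge-\|\delta\|$, so it lies in a ball of radius $O(1+\|\delta\|)$. Its symmetric difference with $\Phi$ is covered by the sets $\{|\ell_j-b_j|\le\|\delta\|\}$ with $j\notin T$. If $\ell_j$ is nonconstant on $\operatorname{aff}\Phi$, this set is a slab of width at most $R\|\delta\|$. Otherwise it is empty unless $\|\delta\|\ge1/R$. Hence
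$$|\operatorname{vol}\Phi_\delta-\operatorname{vol}\Phi|\le R\|\delta\|(1+\|\delta\|)^d.$$
Taking expectations gives $|V_s(u)-\operatorname{vol}\Phi|\le R(1+\|u\|)^{d+1}/s$. Integrate this against $G$, and set $\kappa=\operatorname{vol}\Phi\int G$. ∎

*Proof of Proposition 5.2.* If finite measures satisfy $M\le M'$, their normalisations have total variation distance at most the logarithm of the ratio of their masses. The likelihood decreases with $n$, so
$$\mathsf d(\nu_n,\nu_{n'})\le\log(Z_n/Z_{n'})\qquad(n\le n'). \tag{7}$$
Shrink $W$ by a factor $2Bn$ towards a solution. On the image every error is at most $1/(2n)$, and therefore
$$Z_n\ge\tfrac12(2Bn)^{-d}. \tag{8}$$
Thus at most $R$ transitions of size $1/B$ occur by any sample size $n_-=\exp(B^{O(1)})$. This is the familiar halving argument. For larger $n$ we construct a second family of measures, which *increases* with $n$.

**Fibres.** Put $H=\sum_xq(x)\mathcal E_x$. We may assume $H\not\equiv0$, since otherwise the posterior never moves. Let $\eta=c/B$ for a small constant $c$, and let $\tau=\eta/(4d^2B)$.

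In each simplex, call the largest coordinate the *pivot* and divide the others by it. Up to null sets, this tiles $W$ by cubes $\xi\in[0,1]^d$. On each cube $H=\sum_m\xi^mg_m$, where each nonzero $g_m$ is a positive combination of monomials of degree at most $B$ in the pivots. The prior density is a constant times a monomial of degree at most $2d$ in the pivots.

The nonzero coefficients of $H$ are at least $e^{-B}$. Evaluation at the barycentre shows that they sum to at most $(d+1)^B$.

Split each cube into *cells* according to the set $S=\{i:\xi_i<\tau\}$. Every cell has prior mass at least $1/R$. Split each cell into *fibres* $\omega$ by fixing the coordinates outside $S$. A fibre has diameter at most $\eta/B$ in $W$. Along it, the prior density and the $g_m$ vary by factors at most $e^\eta$.

Substituting $\xi_i=\tau e^{-a_i}$ for $i\in S$ gives
$$H=e^{O(\eta)}\sum_{m\in\mathcal A}c_m(\omega)e^{-\langle m,a\rangle},\qquad|\log c_m(\omega)|\le R,$$
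where $\mathcal A\ne\emptyset$ depends only on the cell.

**Reduction to Lemma D.1.** Take $n_-=e^R$ sufficiently large. By Hoeffding's inequality and a union bound, with probability at least $1-1/B$ every empirical frequency is within a factor $e^\eta$ of $q(x)$, for all $n\ge n_-$. Assume this, and let $n\ge n_-$.

On a cell with $0\in\mathcal A$ we have $H\ge e^{-R}$. By (8), such cells have total posterior mass at most $\eta$, after enlarging $n_-$.

Every other fibre contains a solution, at $\xi_S=0$. So all errors on it are at most $\eta$, and the likelihood is $\exp(-e^{O(\eta)}nH)$. Let $z_\omega$ be the corresponding integral of Lemma D.1, applied with $R$ in place of $B$. Since $z_\omega$ decreases and $n^dz_\omega(n)$ increases, a factor $e^{O(\eta)}$ in $n$ changes it by a factor $e^{O(\eta)}$. The posterior law of the fibre is therefore within $O(\eta)$, in total variation, of the normalisation of $z_\omega(n)\varphi(d\omega)$.

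By Cramer's rule, distinct exponents $\lambda$ of cells differ by at least $1/R$. Enlarging $n_-=e^R$ once more, Lemma D.1 lets us keep only the cells of least exponent $\lambda$, at a further cost $O(\eta)$. On their fibres put
$$M_n(d\omega)=n^\lambda z_\omega(n)\,\varphi(d\omega).$$
These measures increase with $n$. Their masses satisfy $e^{-R}\le\|M_n\|\le e^R(\log n)^d$. As fibres have diameter at most $\eta$, for small $c$ we obtain
$$\mathsf d(\nu_n,\nu_{n'})\le\log\frac{\|M_{n'}\|}{\|M_n\|}+\frac1{2B}\qquad(n_-\le n\le n'). \tag{9}$$

**Counting.** By Lemma D.1 there is $n_+=\exp\exp(R)\ge n_-$ beyond which the normalisation of $M_n$ is within $O(\eta)$ of a fixed measure. That measure is proportional to $\kappa_\omega\varphi(d\omega)$ on the retained cells of largest $\iota$. So no transition of size $1/B$ lies beyond $n_+$.

By (9), each transition within $[n_-,n_+]$ increases $\log\|M_n\|$ by at least $1/(2B)$. The total increase on this interval is at most $2R+d\log\log n_+=B^{O(1)}$. There are at most $R$ transitions before $n_-$, and at most two straddle $n_-$ or $n_+$. The total is $B^{O(1)}$. ∎
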